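\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\wid}{\operatorname{wid}}

\title{A Short Proof of Measure Concentration\\ for Markov Tree Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kontorovich's bound on the mixing
coefficients of a Markov tree process. Two copies of the process are
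generated together: they agree on each new level with probability at least
$(1-\theta)^L$, and once they do, they agree from then on. No contraction
lemma, tensorization inequality or percolation comparison is needed. The
same construction gives a sharper bound for trees and extends the original
one to layered graphical models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Lipschitz functions of a random sequence $X=(X_1,\ldots,X_n)\in\X^n$
concentrate about their means when no coordinate has much influence on the
distant future. To measure this influence, write $X_i^j=(X_i,\ldots,X_j)$,
and for $i<j$, $y\in\X^{i-1}$ and $w,w'\in\X$ put
\[
\eta_{ij}(y,w,w')=
\nrm{\calL(X_j^n\mid X_1^i=yw)-\calL(X_j^n\mid X_1^i=yw')},
\qquad
\bar\eta_{ij}=\sup_{y,w,w'}\eta_{ij}(y,w,w'),
\]
where $\calL$ denotes the law and $\nrm{\cdot}$ the total variation norm.

Two inequalities turn these coefficients into tail bounds. Form the
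upper-triangular matrices $\Gamma$ and $\Delta$ with unit diagonal and with
entries $\sqrt{\bar\eta_{ij}}$ and $\bar\eta_{ij}$, respectively, above it.
Samson~\cite{samson} proved that
\begin{equation}
\label{eq:samson}
\PP\{|f(X)-\EE f(X)|>t\}\le 2\exp\left(-\frac{t^2}{2\nrm{\Gamma}_2^2}\right)
\end{equation}
for convex $f$ on $[0,1]^n$ that are $1$-Lipschitz in the Euclidean metric.
Kontorovich and Ramanan~\cite{kontram} proved that
\begin{equation}
\label{eq:kontram}
\PP\{|f(X)-\EE f(X)|>t\}\le
2\exp\left(-\frac{nt^2}{2\nrm{\Delta}_\infty^2}\right)
\end{equation}
for countable $\X$ and $f$ that are $1$-Lipschitz in the normalized Hamming
metric.

For a Markov process on a tree of width at most $L$, with contraction
coefficients at most $\theta<1$, Kontorovich~\cite{kont06} established
\[
\bar\eta_{ij}\le\left(1-(1-\theta)^L\right)^{\floor{(j-i)/L}},
\]
and with it concentration for such processes. His proof expresses
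$\eta_{ij}$ through tensor products of stochastic matrices, which are then
estimated by a tensorization inequality and the Markov contraction lemma. The
later version~\cite{kont12} shortens the proof of the tensorization
inequality by a coupling, but keeps the tensor algebra. The bound can also be
deduced from a theorem of Polyanskiy and Wu~\cite[Theorem~8]{pw}, which
compares total variation contraction in a Bayesian network with site
percolation. That theorem is proved using simultaneously maximal couplings
and a recursion over sets of nodes. Shriver~\cite{shriver} and Li~\cite{li}
obtain Hamming concentration on trees without estimating $\bar\eta_{ij}$.

In this paper we prove Kontorovich's theorem directly, by following two
coupled copies of the process until they agree on a whole level. The tools
are classical. Coupling goes back to Doeblin (see~\cite{lindvall}), and was
applied to the concentration of Markov chains by Marton~\cite{marton} and
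Samson~\cite{samson}. Coupling optimally one node at a time is the
construction behind the disagreement percolation of van den Berg and
Maes~\cite{bm}, and is standard on trees~\cite{msw}. The idea of waiting for
an entire layer to forget its input appears, for networks of binary symmetric
channels, in Makur, Mossel and Polyanskiy~\cite{mmp}. Our contribution is to
show that this construction alone gives the full theorem in a few lines. None
of the results quoted above is used in the proofs.

\section{Bounding $\bar\eta_{ij}$ by coupling}

\subsection{Notational preliminaries}

The state space $\X$ is finite. For probability measures $p,q$ on a finite
set,
\[
\nrm{p-q}=\tfrac12\sum_s|p(s)-q(s)|=\max_A\,\bigl(p(A)-q(A)\bigr).
\]
A {\bf coupling} of $p$ and $q$ is a joint law with marginals $p$ and $q$.
We take $0^0=1$.

\subsection{Definition of Markov tree process}

Let $T$ be a tree on $\{1,\ldots,n\}$ with root $1$, and let $\pi(v)$ be the
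parent of $v>1$. The {\bf depth} $\dep(v)$ is the distance from the root to
$v$, the {\bf level} $\lev(d)$ is the set of nodes of depth $d$, and the
{\bf width} $\wid(T)$ is the size of the largest level. As in~\cite{kont06},
the numbering is {\bf breadth-first}: $\dep(u)<\dep(v)$ implies $u<v$. The
order within a level is arbitrary.

Given a distribution $p_0$ on $\X$ and a transition kernel $p_v$ for each
edge $(\pi(v),v)$, the {\bf Markov tree process} $X$ has law
\[
\PP\{X=x\}=p_0(x_1)\prod_{v>1}p_v(x_v\mid x_{\pi(v)}).
\]
Since parents precede their children,
\begin{equation}
\label{eq:cond}
\PP\{X_{i+1}^n=x_{i+1}^n\mid X_1^i=x_1^i\}
=\prod_{v>i}p_v(x_v\mid x_{\pi(v)}).
\end{equation}
When $x_1^i$ has probability zero, we take (\ref{eq:cond}) as the definition.
Omitting such prefixes instead could only decrease $\bar\eta_{ij}$. The
{\bf contraction coefficient} of the edge $(\pi(v),v)$ is
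\[
\theta_v=\max_{s,s'\in\X}\nrm{p_v(\cdot\mid s)-p_v(\cdot\mid s')}.
\]

\subsection{Statement of result}

\begin{thm}[{Kontorovich~\cite[Theorem~2.1]{kont06}}]
\label{thm:main}
If a Markov tree process has $\wid(T)\le L$ and $\theta_v\le\theta<1$ for all
$v>1$, then
\begin{equation}
\label{eq:main}
\bar\eta_{ij}\le\left(1-(1-\theta)^L\right)^{\floor{(j-i)/L}},
\qquad 1\le i<j\le n.
\end{equation}
\end{thm}

For integer $L$, summing a geometric series gives
$\nrm{\Delta}_\infty\le L(1-\theta)^{-L}$ in (\ref{eq:kontram}), uniformly in
$n$. The case $L=1$ of (\ref{eq:main}) is the Markov chain bound
$\bar\eta_{ij}\le\theta^{j-i}$.

\subsection{Proof of main result}
\label{sec:proof}

We need one textbook fact, whose proof we include.

\begin{lem}
\label{lem:coupling}
If $Z$ and $Z'$ have laws $p$ and $q$ on a finite set, then
$\nrm{p-q}\le\PP\{Z\ne Z'\}$. Equality holds for some coupling, called
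{\bf maximal}.
\end{lem}

\begin{proof}
For every $A$ we have $p(A)-q(A)\le\PP\{Z\in A,\,Z'\notin A\}\le\PP\{Z\ne Z'\}$.
For equality, note that $r=\min(p,q)$ has total mass $1-\nrm{p-q}$. With that
probability, draw $Z=Z'$ in proportion to $r$. Otherwise draw $Z$ and $Z'$
independently in proportion to $p-r$ and $q-r$, which have disjoint supports.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y,w,w'$ and start two sequences at $Y_1^i=yw$ and $Z_1^i=yw'$. For
$v=i+1,\ldots,n$ in turn, draw $(Y_v,Z_v)$, with fresh randomness, from the
maximal coupling of $p_v(\cdot\mid Y_{\pi(v)})$ and
$p_v(\cdot\mid Z_{\pi(v)})$. By (\ref{eq:cond}), $Y$ and $Z$ have the laws of
$X$ given $X_1^i=yw$ and given $X_1^i=yw'$. Call a node $v$ \emph{bad} if
$Y_v\ne Z_v$. By construction, for $v>i$,
\begin{equation}
\label{eq:step}
\PP\{v\text{ is bad}\mid Y_1^{v-1},Z_1^{v-1}\}
\le\theta\,\pred{\pi(v)\text{ is bad}}.
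\end{equation}

Put $a=\dep(i)$ and $b=\dep(j)$, and let $B_d$ be the event that level $d$
contains a bad node. For $d>a$, inequality (\ref{eq:step}) applies to each of
the at most $L$ nodes of level $d$. Hence $B_d\subseteq B_{d-1}$ and, whatever
happened on earlier levels, level $d$ has no bad node with probability at
least $(1-\theta)^L$. Therefore
\begin{equation}
\label{eq:level}
\PP(B_d)\le\left(1-(1-\theta)^L\right)\PP(B_{d-1}),\qquad d>a.
\end{equation}
The nodes $j,\ldots,n$ all have depth at least $b$, so
Lemma~\ref{lem:coupling} and (\ref{eq:level}) give
\begin{equation}
\label{eq:end}
\eta_{ij}(y,w,w')\le\PP\{Y_j^n\ne Z_j^n\}
\le\PP\Bigl(\,\bigcup_{d\ge b}B_d\Bigr)=\PP(B_b)
\le\left(1-(1-\theta)^L\right)^{b-a}.
\end{equation}
Finally, the $j-i+1$ nodes $i,\ldots,j$ lie in the levels $a,\ldots,b$. Thus
$j-i<(b-a+1)L$, that is, $b-a\ge\floor{(j-i)/L}$.
\end{proof}

\begin{rem}
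The argument also gives the finer estimate that \cite{kont06} uses for trees
of growing width. By (\ref{eq:step}), only $i$ and its descendants can be
bad. If $i$ has no descendant in $\{j,\ldots,n\}$, then $\bar\eta_{ij}=0$.
Otherwise let $j_0$ be the first one, and take $b=\dep(j_0)$ in
(\ref{eq:end}). Keeping $\theta_v$ in place of $\theta$ in (\ref{eq:step})
yields
\[
\bar\eta_{ij}\le\prod_{d=\dep(i)+1}^{\dep(j_0)}
\Bigl(1-\prod_{v\in\lev(d)}(1-\theta_v)\Bigr).
\]
\end{rem}

\subsection{A sharper bound}

The proof of Theorem~\ref{thm:main} is complete. As a supplement, we show
that one use of convexity extracts more from the same coupling.

\begin{thm}
\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}
\label{eq:sharp}
\bar\eta_{ij}\le 1-(1-\theta^h)^L,\qquad h=\floor{(j-i)/L}.
\end{equation}
For all integers $h,L\ge1$ and all $0<\theta<1$, equality holds for some such
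process and some $i,j$ with $j-i=hL$.
\end{thm}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}. Let $m_v$ be the
number of nodes of level $b$ in the subtree rooted at $v$, and put
\[
M_d=\prod_{v\in\lev(d),\ v\text{ bad}}(1-\theta^{b-d})^{m_v},
\qquad a\le d\le b.
\]
Then $M_a\ge(1-\theta^{b-a})^L$, while $M_b$ is the indicator of the
complement of $B_b$.

Fix $a<d\le b$, write $t=\theta^{b-d}$, and condition on the levels before
$d$. The pairs $(Y_v,Z_v)$, $v\in\lev(d)$, are then independent. A node whose
parent is not bad contributes the factor $1$ to $M_d$. A node $v$ with a bad
parent contributes a factor of mean at least
\[
(1-\theta)+\theta(1-t)^{m_v}\ge(1-\theta t)^{m_v},
\]
by (\ref{eq:step}) and the convexity of $s\mapsto s^{m_v}$ on $[0,1]$. Since
$m_u=\sum_{v:\pi(v)=u}m_v$ for $u\in\lev(d-1)$, the product of these lower
bounds is $M_{d-1}$. Thus $\EE M_d\ge\EE M_{d-1}$, and
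\[
1-\PP(B_b)=\EE M_b\ge\EE M_a\ge(1-\theta^{b-a})^L\ge(1-\theta^h)^L.
\]
As $\eta_{ij}(y,w,w')\le\PP(B_b)$, this proves (\ref{eq:sharp}).

For equality, give the root $L$ children, and attach to the first child,
$i=2$, a total of $L$ otherwise disjoint paths of $h$ edges each. The last
level is $\{j,\ldots,n\}$ with $j=i+hL$. Take $\X=\{0,1\}$, $p_0(1)=1$,
$p_v(1\mid1)=\theta$ and $p_v(1\mid0)=0$. Given $X_2=0$, the last level is
identically zero. Given $X_2=1$, it consists of $L$ independent
Bernoulli$(\theta^h)$ variables. These two laws are at distance
$1-(1-\theta^h)^L$.
\end{proof}

Let $L$ be an integer. Theorem~\ref{thm:main} applies to the example just
given, so (\ref{eq:sharp}) is never weaker than (\ref{eq:main}). It implies
$\bar\eta_{ij}\le L\theta^h$, and bounding row and column sums gives
\[
\nrm{\Delta}_\infty\le\frac{L^2}{1-\theta},
\qquad
\nrm{\Gamma}_2\le\sqrt{\nrm{\Gamma}_1\nrm{\Gamma}_\infty}
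\le\frac{L^{3/2}}{1-\sqrt\theta}.
\]
The constants in (\ref{eq:samson}) and (\ref{eq:kontram}) are therefore
polynomial in the width.\footnote{For the Hamming metric, polynomial
dependence on $L$, with a better exponent, already follows
from~\cite[Theorem~1]{shriver}. We have not seen (\ref{eq:sharp}) stated
elsewhere, although it can also be derived from~\cite[Theorem~8]{pw} and
Harris's correlation inequality.}

\section{Discussion}

We have derived Theorem~\ref{thm:main} from a maximal coupling at each node
and the multiplication rule for probabilities. The arguments
of~\cite{kont06,kont12,pw} return to a total variation distance after every
step, so each step calls for an inequality between such distances. Here one
coupling is kept to the end, and those inequalities are never needed. The
estimate (\ref{eq:level}) does the work of the tensorization inequality, its
extensions to several factors and to matrices, and the contraction lemma. The
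inclusion of events in (\ref{eq:end}) removes both the reduction to the
subtree of $i$ and the separate treatment of a level that is split in two by
the numbering.

The proof also addresses the extension to directed acyclic graphical models
proposed in~\cite{kont06}. Suppose the nodes are numbered layer by layer
starting from a single root, each layer has at most $L$ nodes, and each node
has any number of parents in the preceding layer. Let $\theta$ bound the
distance between the laws of a node under any two configurations of its
parents. Then (\ref{eq:step}) holds with the indicator that \emph{some} parent
is bad, and the rest of the proof of (\ref{eq:main}) is unchanged.

In this larger class (\ref{eq:main}) is attained. In the example of
Theorem~\ref{thm:sharp}, join every node of level $d$ to every node of level
$d+1$ for $d\ge2$. Let a non-root node be Bernoulli$(\theta)$ if some parent
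equals $1$, and $0$ otherwise. The last level is then zero when $X_2=0$, and
is nonzero with probability exactly $(1-(1-\theta)^L)^h$ when $X_2=1$. Thus,
when $L$ divides $j-i$, Kontorovich's bound is optimal for layered models and
(\ref{eq:sharp}) is optimal for trees.

\begin{thebibliography}{99}

\bibitem{bm}
J.~van den Berg and C.~Maes.
Disagreement percolation in the study of Markov fields.
\emph{Ann. Probab.} 22 (1994), 749--763.

\bibitem{kont06}
L.~Kontorovich.
Measure concentration of Markov tree processes.
arXiv:math/0608511, 2006.

\bibitem{kont12}
A.~Kontorovich.
Obtaining measure concentration from Markov contraction.
\emph{Markov Process. Related Fields} 18 (2012); arXiv:0711.0987.

\bibitem{kontram}
L.~Kontorovich and K.~Ramanan.
Concentration inequalities for dependent random variables via the martingale
method.
\emph{Ann. Probab.} 36 (2008), 2126--2158.

\bibitem{li}
P.-S.~Li.
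Matrix-decoupled concentration for autoregressive sequences: dimension-free
guarantees for sparse long-context rewards.
arXiv:2605.06017, 2026.

\bibitem{lindvall}
T.~Lindvall.
\emph{Lectures on the Coupling Method}.
Wiley, 1992.

\bibitem{mmp}
A.~Makur, E.~Mossel and Y.~Polyanskiy.
Broadcasting on random directed acyclic graphs.
\emph{IEEE Trans. Inform. Theory} 66 (2020); arXiv:1811.03946.

\bibitem{msw}
F.~Martinelli, A.~Sinclair and D.~Weitz.
Glauber dynamics on trees: boundary conditions and mixing time.
\emph{Comm. Math. Phys.} 250 (2004); arXiv:math/0307336.

\bibitem{marton}
K.~Marton.
Bounding $\bar d$-distance by informational divergence: a method to prove
measure concentration.
\emph{Ann. Probab.} 24 (1996), 857--866.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu.
Strong data-processing inequalities for channels and Bayesian networks.
In \emph{Convexity and Concentration}, Springer, 2017; arXiv:1508.06025.

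\bibitem{samson}
P.-M.~Samson.
Concentration of measure inequalities for Markov chains and $\Phi$-mixing
processes.
\emph{Ann. Probab.} 28 (2000), 416--461.

\bibitem{shriver}
C.~Shriver.
Concentration of broadcast models on trees.
arXiv:1908.08121, 2019.

\end{thebibliography}

\end{document}
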